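# Merging Specialists without a Large Generalist: A Capacity Theory for Multi-Objective Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalist policies, including diffusion policies, are often trained by distilling the rollouts of small specialists into one memoryless model. Existing guarantees are useful only if that model can approximate the pooled behavior. We study how large it really has to be.

In every Markov decision process, any mixture of specialists can be replaced by a single stationary policy of **polynomial size** with nearly the same value for **every efficiently computable reward**. The size is polynomial in the horizon, the inverse accuracy, and the sizes of the specialists, simulator and rewards. No realizability, coverage or structural assumption is used. As a consequence, the entire Pareto front needs only polynomially more capacity than the hardest linear scalarization.

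Distillation does not find these policies. Even with infinite data, it can be strictly Pareto dominated at every capacity below a threshold **exponential in the horizon**, where capacity counts the bits of the state that a policy inspects. An exponential capacity is also enough for distillation to succeed.

Finally, when the generalist may depend on the time step, we construct it in polynomial time, with no generalist class and no approximation error.

## 1 Introduction

A common way to build a robot policy for several objectives is to train one specialist per objective, roll the specialists out in simulation, and fit a generalist $\pi(a|s)$ to the pooled rollouts. Cheng et al. (2026), following Wegel et al. (2025), analyze this pipeline for diffusion policies. They start from the premise that good trade-offs can require a generalist class much larger than the specialist classes, and they show that its statistical cost can be paid in simulated data.

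Their analysis does not say how large the class must be. Its bound on the sub-optimality gap contains the error with which the class approximates the specialists. This error does not vanish when the objectives conflict, so the bound does not tell us which trade-off the generalist attains.

Unlimited capacity settles the matter. Conditioning the pooled occupancy measure on the state gives a stationary policy with the same values as the mixture of specialists (Derman and Strauch, 1966; Altman, 1999). The same fact underlies apprenticeship learning and duality in constrained reinforcement learning. However, that policy must infer from the current state which specialist produced it, and this inference can be intractable even when the specialists and the simulator are small. We therefore ask:

*How much capacity does one memoryless policy need to realize a trade-off among small specialists, and does distillation succeed at that capacity?*

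Our starting point is that the inference can be avoided. It is enough to switch among the specialists so that the gains and losses from switching cancel on average, under the generalist's own state distribution. Checking this condition requires only the specialists' value functions. We obtain the following results.

- In Section 3.1, we prove that a stationary generalist of polynomial capacity always exists. Given the specialists' value functions, it needs just one parameter per objective.
- In Section 3.2, we show that the capacity needed by distillation is exponential in the horizon. The need for a very large generalist can thus come entirely from the training objective.
- In Section 3.3, we give an efficient algorithm for time-dependent generalists. It yields a guarantee for diffusion policies that remains meaningful when the objectives conflict.

## 2 Preliminaries and Problem Setup

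**Notations.** We write $\Delta^m$ for the probability simplex in $\mathbb R^m$, $[K]=\{1,\dots,K\}$, and $\mathrm{TV}$ for total variation distance. Logarithms are natural, and $\oplus$ is addition modulo two.

### 2.1 Teachers and Trade-offs

Consider a Markov decision process (MDP) with standard Borel state and action spaces $\mathcal S,\mathcal A$, initial distribution $\rho$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. A reward is a measurable map $r:\mathcal S\times\mathcal A\to[-1,1]$. The value and occupancy measure of a policy are
$$J_r(\pi)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad d^\pi=\frac1H\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t).$$
A policy is *stationary* if its action distribution depends only on the current state.

A *teacher* is a policy with $K\ge2$ internal modes. Its initial state and mode $(s_0,u_0)$ have an arbitrary joint law $\nu$ with state marginal $\rho$. In state $s$ and mode $k$, it draws an action and its next mode from a kernel $\sigma(\cdot|s,k)$. Its expected discounted return from $(s,k)$ is the *critic* $V_r^k(s)\in[-H,H]$. We write $d$ for the teacher's occupancy measure, and call
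$$v_r=\mathbb E_\nu V_r^{u_0}(s_0)$$
the *target* for the reward $r$.

**Examples.**

- *Pooled specialists.* Draw $u_0=k$ with probability $\lambda_k$, draw $s_0\sim\rho_k$, and follow specialist $k$ forever. The weights $\lambda$ select the trade-off. Environments that can be told apart from the state are covered by taking their disjoint union.
- *Policies with memory.* The mode can also be a bounded clock, the active skill of a hierarchical policy, or the state of a finite controller.

### 2.2 Distillation and Routing

Distillation with infinite data minimizes
$$\ell(\pi)=\mathbb E_{(s,a)\sim d}[-\log\pi(a|s)]$$
over a class $\mathcal F$ of stationary policies. With no restriction on $\mathcal F$, this loss and score matching both return the conditional law $d(a|s)$. That policy has occupancy measure $d$. The targets $v_r$ are therefore exactly what distillation achieves with unlimited data and capacity.

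A *routed policy* draws a mode $k_t\sim w_t(\cdot|s_t)$ afresh at every step, and then draws $(a_t,u_{t+1})\sim\sigma(\cdot|s_t,k_t)$. It never uses $u_{t+1}$, which we call the *inherited mode*. It is stationary if the router $w_t$ does not depend on $t$. With diffusion specialists, each step selects one specialist and runs its sampler.

### 2.3 Measures of Capacity

In statements about cost, $\mathcal S$ and $\mathcal A$ are finite. The cost of a transition kernel, teacher or policy is that of sampling from it. The cost of a reward is that of evaluating it. We use two measures.

- **Size.** States, actions and modes are bit strings. The cost is the number of gates of a Boolean circuit, inputs included. Samplers also receive random bits.
- **Reads.** A state consists of a register and a possibly very long array of bits. The cost is the largest number of array bits inspected, adaptively. The register, randomness and computation are free. A transition returns the new register and the array entries that it overwrites.

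## 3 Main Results

All proofs are in Appendix A. Throughout, $0<\varepsilon\le H$.

### 3.1 A Stationary Generalist of Polynomial Capacity

The first lemma expresses the value of a routed policy through the teacher's critics.

**Lemma 3.1.** *For every routed policy $\pi$ and reward $r$,*
$$J_r(\pi)-v_r=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[V_r^{k_t}(s_t)-V_r^{u_t}(s_t)\big].$$

For a single reward, choosing the mode with the largest critic makes every term nonnegative. With several rewards, no choice need do so for all of them. Nevertheless, one fixed weighting of the rewards balances all the sums at once.

**Theorem 3.2.** *Let $r_1,\dots,r_m$ be any rewards and let $\beta>0$. For $\theta\in\Delta^m$, let $\pi_\theta$ be the stationary policy with router*
$$w_\theta(k|s)\propto\exp\Big(\beta\sum_{j=1}^m\theta_jV_{r_j}^k(s)\Big).$$
*There is a $\theta\in\Delta^m$ such that*
$$J_{r_j}(\pi_\theta)\ge v_{r_j}-\frac{H\log K}{\beta}\qquad\text{for all }j\in[m].$$

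The family $\{\pi_\theta\}$ does not depend on $\nu$. Hence the same $m$ parameters, placed on top of the specialists and their critics, cover every mixture of the specialists.

The error in Theorem 3.2 does not depend on $m$. We can therefore apply it to all rewards of bounded cost at once, which gives our main result.

**Theorem 3.3 (Polynomial capacity suffices).** *Fix either measure of cost. Suppose that the transition kernel and the teacher have cost at most $L$. Then there is a stationary policy $\pi$ of cost $\mathrm{poly}(L,K,H,1/\varepsilon)$ such that*
$$|J_r(\pi)-v_r|\le\varepsilon\qquad\text{for every reward }r\text{ of cost at most }L.$$

Nothing is assumed about $\nu$, which need not be efficiently samplable. In the size measure, the theorem says that the occupancy measure of $\pi$ is computationally indistinguishable from that of the teacher.

Mixtures of single-objective specialists need not reach the whole Pareto front. Specialists for the linear scalarizations do.

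**Corollary 3.4.** *Suppose that the transition kernel and $r_1,\dots,r_m$ have cost at most $L$. Let $\Pi_L$ be the set of stationary policies of cost at most $L$. For some $L'=\mathrm{poly}(L,H,\log(2m),1/\varepsilon)$, the following hold.*

*(a) Every convex combination of value vectors $(J_{r_j}(\pi))_j$ with $\pi\in\Pi_L$ is within $\varepsilon$, in each coordinate, of the value vector of a policy in $\Pi_{L'}$.*

*(b) Suppose that for every $\theta\in\Delta^m$, some policy in $\Pi_L$ is $\alpha$-optimal for $\sum_j\theta_jr_j$. Then for every policy $\pi^\dagger$, of any cost and memory, some $\pi\in\Pi_{L'}$ satisfies $J_{r_j}(\pi)\ge J_{r_j}(\pi^\dagger)-\alpha-\varepsilon$ for all $j$.*

The Lagrangian dual of a constrained problem over $\Pi_L$ optimizes over the closed convex hull of these value vectors. By part (a), a polynomial increase in capacity attains the dual value, up to $\varepsilon$ in the objective and in each constraint. The duality bound of Paternain et al. (2019) instead assumes a parametrization that approximates every policy. By counting, this takes circuits of size exponential in the length of the state.

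The restriction to efficient rewards in Theorem 3.3 cannot be removed.

**Proposition 3.5.** *Assume that one-way functions secure against polynomial-size circuits exist. There is a sequence of MDPs with $H=2$ and transition kernels of size $\mathrm{poly}(n)$, with the following property. If the teacher is the fair mixture of two constant policies, every stationary policy of size $\mathrm{poly}(n)$ has $\mathrm{TV}(d^\pi,d)\ge1/8-o(1)$.*

In particular, Theorem 3.3 cannot be proved by approximating the classical policy $d(a|s)$.

**Remark 1.** Cheng et al. (2026) also allow environments whose dynamics differ in ways that the state does not reveal. In that case no capacity suffices to match a mixture.

Let a first action $a\in\{0,1\}$ lead to state $a$ in environment 1 and to state $1-a$ in environment 2. Environment 1 pays if the second action equals the state, and environment 2 pays if it differs. Both constant policies are paid in both environments. Add two objectives that pay for $a=0$ and $a=1$. A memoryless policy that matches the fair mixture on these two sees a uniform state in both environments. Its two success probabilities then sum to one.

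### 3.2 Distillation Needs Exponential Capacity

We now measure capacity in reads, which permits unconditional lower bounds. Let $\mathcal D_q$ be the class of stationary policies whose action probabilities are computed deterministically with $q$ reads. These are decision trees of depth $q$, one for each register value.

For two actions, let $\mathcal P_q$ be the class of policies for which $\pi(1|s)$ is, at each register value, a polynomial of degree at most $q$ in the array bits. This class is convex and contains every stationary policy that can be sampled with $q$ reads.

**Theorem 3.6.** *For every integer $h\ge1$ there is an MDP with $H=4h+2$, actions $\{0,1\}$ and rewards $r_0,r_1$, with the following properties. The teacher is the fair mixture of the two constant policies.*

1. *Transitions and rewards cost at most three reads. The constant policy $k$ is optimal for $r_k$.*
2. *Some policy in $\mathcal D_0$ is Pareto optimal among all policies and exceeds both targets.*
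3. *For every integer $0\le q<2^h$ and every class $\mathcal D_q\subseteq\mathcal F\subseteq\mathcal P_q$, every minimizer $\widehat\pi$ of $\ell$ over $\mathcal F$ satisfies*
$$J_{r_k}(\widehat\pi)\le v_{r_k}-H/400\qquad\text{for both }k=0,1.$$

Here the specialists are exact, the data are infinite, and the class contains a Pareto-optimal policy. The teacher also visits every reachable state, so the failure is not caused by extrapolation.

The cause is that the student cannot inspect all the available evidence about its teacher. It relies on one piece of evidence at one step and on another at the next, and the inconsistency biases its later actions. One short gadget produces this effect at one scale of capacity. A chain of $h$ gadgets produces it at all scales below $2^h$.

The exponential threshold is of the right form.

**Proposition 3.7.** *Suppose that transitions cost at most $L$ reads, and put*
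$$\Lambda(q)=\min_{\pi\in\mathcal D_q}\ell(\pi),\qquad T=\lceil H\log(4H^2/\varepsilon)\rceil,\qquad q'=q+|\mathcal A|T(q+2L).$$
*For every minimizer $\widehat\pi$ of $\ell$ over $\mathcal D_q$ and every reward $r$ of cost at most $L$,*
$$|J_r(\widehat\pi)-v_r|\le H^2\sqrt{2\big(\Lambda(q)-\Lambda(q')\big)}+\varepsilon/2.$$
*The right side is at most $\varepsilon$ for some $q\le2L(1+|\mathcal A|T)^{8H^4\log|\mathcal A|/\varepsilon^2}$.*

The error of distillation is thus controlled by how much the loss falls when capacity grows by a polynomial factor, even if the approximation error stays large.

Take two actions, constant $L\ge3$ and accuracy $\varepsilon=H/500$. The smallest capacity at which distillation succeeds is then $\exp(H^{\Theta(1)})$ in the worst case. By Theorem 3.3, a successful generalist exists at capacity $\mathrm{poly}(K,H)$.

**Remark 2.** Theorem 3.6 also applies to idealized score matching. Replace the two actions by smooth action distributions with disjoint compact supports, and represent each policy by the exact score of its action distribution. The score matching loss, integrated over all diffusion times, is then the Kullback–Leibler divergence from the specialist to the policy (Song et al., 2021). Its average is $\ell$.

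### 3.3 Learning the Generalist without a Generalist Class

For fixed $m$, the parameter in Theorem 3.2 can be approximated by grid search. For many objectives, we allow the router to depend on the time step and learn it forward in time.

Let $\mathcal V$ be a finite set of candidate critics $U:\mathcal S\to[-H,H]^K$, which may be randomized. For a reward $r$, define
$$\zeta_r=\min_{U\in\mathcal V}\ \sup_s\ \mathbb E\max_k|U^k(s)-V_r^k(s)|.$$
Given $N\ge2$ and $\delta\in(0,1)$, put
$$\iota=\log\frac{e|\mathcal V|}{\delta},\qquad T=\lceil H\log N\rceil,\qquad N_t=\Big\lceil\frac{N\gamma^t}{H}\Big\rceil,\qquad\eta=\frac{\sqrt{\iota N/2}}{H^2}.$$
Maintain a distribution $\mu$ on $\mathcal V$, initially uniform. For $t=0,\dots,T-1$, repeat the following $N_t$ times.

1. Record the greedy rule $s\mapsto\arg\max_k\sum_U\mu(U)U^k(s)$.
2. Draw $(s_0,u_0)\sim\nu$ and run $w_0,\dots,w_{t-1}$ to obtain $(s_t,u_t)$. Evaluate each $U(s_t)$ once, and let $k$ be the greedy choice for these evaluations.
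3. Multiply each $\mu(U)$ by $\exp\big(\eta\gamma^tN_t^{-1}(U^{u_t}(s_t)-U^k(s_t))\big)$ and normalize.

The router $w_t$ applies one of the $N_t$ rules recorded at stage $t$, chosen uniformly at random. For $t\ge T$, any router may be used.

**Theorem 3.8.** *The algorithm uses at most $N+T$ episodes, each of length at most $T$. With probability at least $1-\delta$, its routed policy $\widehat\pi$ satisfies, for all rewards $r$,*
$$J_r(\widehat\pi)\ge v_r-2H\zeta_r-8H^2\sqrt{\iota/N}.$$
*In particular, suppose that we are given $m$ rewards, samples from $\nu$, and black-box access to the teacher and to the transition kernel at any state. With $\mathrm{poly}(m,K,H,1/\varepsilon,\log(1/\delta))$ operations and calls, one can construct a time-dependent routed policy that meets all $m$ targets up to $\varepsilon$, with probability at least $1-\delta$. Executing one step takes the same order of operations and calls.*

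We now return to demonstrations. Let $\pi_k^*$ be an expert with initial distribution $\rho_k$, value $J_r(\pi_k^*;\rho_k)$ and occupancy measure $d_k^*$. Let $\widehat\pi_k$ be a learned specialist, and put
$$\varepsilon_k=\mathbb E_{s\sim d_k^*}\mathrm{TV}\big(\widehat\pi_k(\cdot|s),\pi_k^*(\cdot|s)\big).$$

**Corollary 3.9.** *Run the algorithm on the pooled specialists $\widehat\pi_k$ with weights $\lambda$. With probability at least $1-\delta$, for all rewards $r$,*
$$J_r(\widehat\pi)\ge\sum_k\lambda_kJ_r(\pi_k^*;\rho_k)-2H^2\sum_k\lambda_k\varepsilon_k-2H\zeta_r-8H^2\sqrt{\iota/N}.$$

For diffusion specialists of complexity $C_{\mathcal H}$ trained on $n$ demonstrations, Cheng et al. (2026, Lemmas 3.1 and 3.3) give $\varepsilon_k=\widetilde O(\sqrt{C_{\mathcal H}/n})$ under their assumptions. Corollary 3.9 keeps this labeled rate.

Their bound also contains the approximation error and the covering number of a generalist class. With Monte Carlo critics, $\zeta_r$ can be made arbitrarily small and $|\mathcal V|=m$. Both terms then disappear, and the remaining statistical error depends on $\log m$.

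## 4 Related Works

Algorithms for apprenticeship learning and convex reinforcement learning commonly return mixtures (Abbeel and Ng, 2004; Syed and Schapire, 2007; Hazan et al., 2019). The standard conversion to a stationary policy uses the occupancy measures of the components, as in Banijamali et al. (2018). Sheebaelhamd et al. (2026) study multi-objective imitation by splitting and pooling demonstrations. We know of no earlier bound on the size of a stationary policy that matches a mixture in a general large MDP.

Following the policy with the largest critic is a known technique for one objective (C.-A. Cheng et al., 2020), related to generalized policy improvement (Barreto et al., 2017). Mansour et al. (2008) use Brouwer's theorem to combine predictors across domains. Theorem 3.2 joins these ideas. The algorithm of Section 3.3 uses forward training (Ross and Bagnell, 2010) and multiplicative weights over objectives (Syed and Schapire, 2007). Its closest relative is that of Viano et al. (2026), who imitate an expert from its value function by querying it at the learner's states. In our problem the corresponding expert $d(a|s)$ is unavailable, and the inherited mode takes the place of the query.

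Regularity and leakage simulation lemmas (Trevisan et al., 2009; Jetchev and Pietrzak, 2014) give the one-step analogue of Theorem 3.3. Over many steps, the natural distinguisher must run the policy under construction, so each round of boosting multiplies its size. Proposition 3.7 follows that route, using the loss-plateau argument of Błasiok et al. (2024). Theorem 3.6 shows that distillation does incur the resulting exponential growth. Rohatgi et al. (2025) and Viano et al. (2026) prove other limitations of offline imitation under misspecification. Our instance defeats all capacities in an exponential range at once.

## 5 Conclusion and Discussion

Every trade-off that ideal distillation can reach on efficiently computable rewards is also reached by a stationary policy of polynomial capacity. Distillation itself can need exponential capacity to get there.

Three limitations remain. First, Theorem 3.3 is an existence result, and our efficient algorithm for many objectives produces a time-dependent policy. We do not know whether a stationary one can be found in polynomial time when it may call the simulator during execution. Second, Theorem 3.6 concerns reads and polynomial degree, and does not give a circuit lower bound. Third, our capacity bound includes the cost of the simulator, and its polynomial is large. A practical method would use learned critics, as Theorem 3.8 allows.

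## A Proofs

### A.1 Preliminaries

**Performance difference.** Let $\pi'$ be stationary with action-value function $Q$, and write $Q(s,\pi')$ for its average over $a\sim\pi'(\cdot|s)$. For any policy $\pi$, including a teacher, telescoping gives (Kakade and Langford, 2002)
$$J_r(\pi)-J_r(\pi')=H\,\mathbb E_{d^\pi}[Q(s,a)-Q(s,\pi')].\tag{1}$$
If $\pi$ is also stationary, then $|Q|\le H$ yields
$$|J_r(\pi)-J_r(\pi')|\le2H^2\,\mathbb E_{s\sim d^\pi}\mathrm{TV}(\pi(\cdot|s),\pi'(\cdot|s)).\tag{2}$$
For routed policies, the distance in (2) is at most the distance between the routers.

**Softmax.** For $x\in\mathbb R^K$, let $p_k(x)\propto e^{\beta x_k}$. Then
$$\sum_kp_k(x)x_k\ge\max_kx_k-\frac{\log K}{\beta},\qquad\mathrm{TV}(p(x),p(x'))\le\beta\|x-x'\|_\infty.\tag{3}$$
The first inequality holds because $\beta\sum_kp_kx_k$ equals $\log\sum_ke^{\beta x_k}$ minus the entropy of $p$. For the second, the derivative of $p_k$ in direction $y$ is $\beta p_k(y_k-\sum_lp_ly_l)$. This vector has $\ell_1$-norm at most $2\beta\|y\|_\infty$.

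**Monte Carlo critics.** Fix $s$. Suppose that each $\widehat V^k(s)$ is an average of $M$ independent variables in $[-H,H]$, with mean within $H\gamma^T$ of $V^k(s)$. Returns of rollouts truncated after $T$ steps have this property. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_k|\widehat V^k(s)-V^k(s)|\le H\Big(\sqrt{2\log(2K)/M}+\gamma^T\Big).\tag{4}$$

### A.2 Proofs for Section 3.1

**Proof of Lemma 3.1.** Given $(s_t,k_t)$, the triple $(a_t,u_{t+1},s_{t+1})$ is generated exactly as under the teacher. The teacher's Bellman equation therefore gives
$$\mathbb E\,r(s_t,a_t)=\mathbb E\,V_r^{k_t}(s_t)-\gamma\,\mathbb E\,V_r^{u_{t+1}}(s_{t+1}).$$
Multiply by $\gamma^t$, sum over $t$, and subtract $v_r=\mathbb EV_r^{u_0}(s_0)$. All the series converge absolutely. ∎

**Proof of Theorem 3.2.** Define $g:\Delta^m\to\mathbb R^m$ by $g_j(\theta)=J_{r_j}(\pi_\theta)-v_{r_j}$. By (2) and (3),
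$$\|g(\theta)-g(\theta')\|_\infty\le2H^3\beta\|\theta-\theta'\|_1,$$
so $g$ is continuous.

Apply Lemma 3.1 to $\pi_\theta$ and the reward $\sum_j\theta_jr_j$, whose critics are $\sum_j\theta_jV_{r_j}^k$. Given $(s_t,u_t)$, the mode $k_t$ has law $w_\theta(\cdot|s_t)$. By (3), every expectation in the lemma is at least $-(\log K)/\beta$. Hence
$$\langle\theta,g(\theta)\rangle\ge-\frac{H\log K}{\beta}\qquad\text{for all }\theta\in\Delta^m.\tag{5}$$

The map that sends $\theta$ to the Euclidean projection of $\theta-g(\theta)$ onto $\Delta^m$ is continuous. By Brouwer's theorem it has a fixed point $\theta^*$. The optimality condition for the projection is
$$\langle\theta-\theta^*,g(\theta^*)\rangle\ge0\qquad\text{for all }\theta\in\Delta^m.$$
Taking $\theta$ to be the $j$th vertex gives $g_j(\theta^*)\ge\langle\theta^*,g(\theta^*)\rangle$. Now apply (5). ∎

**Proof of Theorem 3.3.**

*Step 1: one router for all rewards.* Since $\mathcal S\times\mathcal A$ is finite, the rewards of cost at most $L$ have a finite subset that approximates each of them uniformly within $\varepsilon/(8H)$. Let $r_1,\dots,r_m$ list this subset and its negatives. Apply Theorem 3.2 with $\beta=4H\log K/\varepsilon$ to obtain $\theta$. Then $|J_{r_j}(\pi_\theta)-v_{r_j}|\le\varepsilon/4$ for all $j$. It follows that
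$$|J_r(\pi_\theta)-v_r|\le\varepsilon/2\qquad\text{for every }r\text{ of cost at most }L.$$

*Step 2: removing the dependence on $m$.* Put
$$R=16H^3\beta/\varepsilon,\qquad M=\lceil2R^2\log(2K)\rceil,\qquad T=\lceil H\log R\rceil.$$
Draw independent indices $j_1,\dots,j_M\sim\theta$ and independent random seeds $\omega_1,\dots,\omega_M$. For each $(s,k)$, let $\widehat V^k(s)$ be the average over $i$ of the $T$-step discounted return for $r_{j_i}$, in the teacher's rollout from $(s,k)$ with seed $\omega_i$.

For each $s$, (4) bounds the expected maximal deviation of $\widehat V^k(s)$ from $\sum_j\theta_jV_{r_j}^k(s)$ by $2H/R$. The measure $d^{\pi_\theta}$ does not depend on the indices or seeds. We can therefore fix them so that this deviation, averaged over $s\sim d^{\pi_\theta}$, is at most $2H/R$.

Let $\pi$ be the stationary policy with router proportional to $\exp(\beta\widehat V^k(s))$. By (2) and (3), for every reward $r$,
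$$|J_r(\pi_\theta)-J_r(\pi)|\le2H^2\beta\cdot\frac{2H}{R}=\frac\varepsilon4.$$

*Step 3: cost.* One action of $\pi$ takes at most $3KMT+1$ calls to the teacher, the transition sampler and the $M$ selected rewards. This number is polynomial in $K,H,1/\varepsilon$.

In the reads measure, each bit of a simulated state is either a recorded overwrite or a bit of the actual state. The total cost is therefore at most $(3KMT+1)L$.

In the size measure, hard-wire the selected rewards and the seeds. Averaging the returns and sampling the softmax to total variation accuracy $\varepsilon/(8H^2)$ take polynomially many further gates. By (2), this rounding changes every value by at most $\varepsilon/4$. The three errors sum to $\varepsilon$. ∎

**Proof of Corollary 3.4.** For (a), draw $K=O(H^2\log(2m)/\varepsilon^2)$ policies independently according to the weights of the convex combination. By Hoeffding's inequality and a union bound, some draw has average value vector within $\varepsilon/2$ of the given point. The uniform mixture of these policies is a teacher of cost $\mathrm{poly}(K,L)$. Apply Theorem 3.3 to it with accuracy $\varepsilon/2$.

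For (b), let $\mathcal U$ be the closed convex hull of the value vectors of $\Pi_L$, and let $x^\dagger$ be the value vector of $\pi^\dagger$. The set $\mathcal U$ is compact, so the minimax theorem gives
$$\max_{x\in\mathcal U}\min_{\theta\in\Delta^m}\langle\theta,x-x^\dagger\rangle=\min_{\theta\in\Delta^m}\max_{x\in\mathcal U}\langle\theta,x-x^\dagger\rangle\ge-\alpha.$$
Approximate a maximizer within $\varepsilon/2$ by a convex combination, and apply (a) with accuracy $\varepsilon/2$. ∎

**Proof of Proposition 3.5.** The assumption gives a polynomial-size generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage (Håstad et al., 1999).

From a fixed initial state, let action 0 lead to $G(x)$ for uniform $x$, and let action 1 lead to a uniform $2n$-bit string. Any second action leads to an absorbing state.

Suppose that a polynomial-size policy first plays 0 with probability $p$, and plays 0 on a uniform string with probability $p'$. On $G(x)$ it then plays 0 with probability $p'+o(1)$. Consider the event that the second action is 0 exactly when the state lies in the image of $G$. Its probability is $1-o(1)$ under the teacher. Under the policy it is
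$$pp'+(1-p)(1-p')+o(1)\le\tfrac12+|p-\tfrac12|+o(1).$$
Times 0 and 1 have their own disjoint sets of states, with occupancy weights $1/2$ and $1/4$. Hence
$$\mathrm{TV}(d^\pi,d)\ge\tfrac12|p-\tfrac12|+\tfrac14\big(\tfrac12-|p-\tfrac12|\big)-o(1)\ge\tfrac18-o(1).\qquad∎$$

### A.3 Proofs for Section 3.2

**Proof of Theorem 3.6.**

*Step 1: the MDP.* The register holds the current stage and a uniform bit $z$, which never changes. Call $b=a\oplus z$ the *relative action*. Specialist $k$ always plays the relative action $\kappa=k\oplus z$. Under the teacher, $\kappa$ is uniform and independent of the initial state.

For each level $j=0,\dots,h-1$, the array has blocks $A_j,B_j$ of length $2^j$ and a block $C_j$ of length $2^{j+1}$. It also has one cell $e$, initially zero. The blocks start as independent uniform strings of even parity. To *add* a bit to a block means to XOR it into the block's first bit. To *erase* a block means to overwrite its first bit with a fair coin. We use the name of a block also for its parity.

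The stages occur in the order
$$\text{start},\ (h-1,1),\ (h-1,2),\ \dots,\ (0,1),\ (0,2),\ \text{end}.$$
A transition with relative action $b$ has the following effects. The variables $\xi\sim\mathrm{Ber}(1/2)$ and $\xi',\xi''\sim\mathrm{Ber}(1/4)$ are drawn afresh and independently.

- On entering $(j,1)$: add $b\xi$ to $A_j$, add $b\xi'$ to $B_j$, and add $b$ to $C_j$.
- On moving from $(j,1)$ to $(j,2)$: erase $A_j$, and add $b\oplus\xi''$ to $B_j$.
- On leaving $(j,2)$: erase $B_j$ and $C_j$.
- On entering the end stage: set $e=b$. The state never changes afterwards.

Rewards are zero before the end stage. In the end stage,
$$r_k=\tfrac13\big(\mathbf 1\{a=k\}+\mathbf 1\{a=z\}+\mathbf 1\{b=e\}\big).$$
The end stage has total discounted weight $W=\gamma^{2h+1}H$. Bernoulli's inequality gives $W\ge H/2$.

Transitions read at most three bits, and rewards read one. Specialist $k$ earns $r_k=1$ when $z=k$ and $r_k=2/3$ otherwise, and both are the largest possible. This proves property 1.

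The targets are $v_{r_0}=v_{r_1}=2W/3$. The policy $a=z$ lies in $\mathcal D_0$, maximizes $r_0+r_1$, and has value $5W/6$ for each reward. This proves property 2.

*Step 2: reduction to parities.* We determine the minimizers of $\ell$ over $\mathcal P_q$. They will agree on all reachable states, and one of them will lie in $\mathcal D_q$. This also determines the minimizers over $\mathcal F$ on those states.

Both the class and the loss separate over register values. Fix $z$ and a stage at level $j$, and let $p(s)$ be the probability of $b=1$. It is a polynomial of degree at most $q$.

The bits of each block after the first are independent fair coins and never change. So under the teacher, given their parities, the three blocks of level $j$ are independent uniform strings with those parities. They are also independent of the other blocks, which are either erased or untouched. Moreover, $\kappa=C_j$.

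Every reachable state has positive probability under the teacher. Indeed, the parities at $(j,1)$ are generated from the entering relative action, which takes both values under the teacher. At $(j,2)$ all eight parity patterns occur, and in the end stage both values of $e$ occur.

Let $\bar p$ be the conditional mean of $p$ given $(A_j,B_j,C_j)$ under the teacher. By Jensen's inequality, the loss of $p$ is at least that of $\bar p$. Strict convexity of $-\log$ shows that finite equality forces $p=\bar p$ on all reachable states of this stage.

Expand $p$ in monomials of the $\pm1$-valued array bits. A monomial has conditional mean zero unless its intersection with each of the three blocks is empty or the entire block. Define $i$ by $2^i\le q<2^{i+1}$, with $i=-1$ if $q=0$. Then:

- for $j>i$, no block fits in a monomial, so $\bar p$ is constant;
- for $j=i$, only $A_i$ or $B_i$ fits, and not both, so $\bar p=c_0+c_1A_i+c_2B_i$.

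*Step 3: the minimizer.* At the start stage and at levels $j>i$, the unique optimum is $p=1/2$.

At levels $j<i$, reading $C_j$ takes at most $q$ reads and gives zero loss. Every minimizer therefore plays $b=C_j$. Likewise, if $q\ge1$, every minimizer plays $b=e$ in the end stage.

At stage $(i,1)$, write $p_{xy}$ for the value of $\bar p$ at $(A_i,B_i)=(x,y)$. With probability $1/2$ we have $\kappa=0$ and pattern $00$. The patterns $00,01,10,11$ occur together with $\kappa=1$ with probabilities $3/16,1/16,3/16,1/16$. We must therefore maximize
$$8\log(1-p_{00})+3\log p_{00}+\log p_{01}+3\log p_{10}+\log p_{11}$$
over $[0,1]^4$, subject to $p_{00}+p_{11}=p_{01}+p_{10}$.

At $(1/3,1/3,1,1)$ the gradient is $(-3,3,3,1)$. Every feasible displacement $y$ from this point satisfies $-y_{00}+y_{01}+y_{10}=y_{11}\le0$. Its inner product with the gradient is thus $4y_{11}\le0$. By strict concavity, this point is the unique maximizer:
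$$p=1\ \text{ if }A_i=1,\qquad p=\tfrac13\ \text{ if }A_i=0.\tag{6}$$

At stage $(i,2)$, the parity $A_i$ is independent noise. Under the teacher, $B_i=\kappa\xi'\oplus\kappa\oplus\xi''$. It equals one with probability $1/4$ if $\kappa=0$, and with probability $5/8$ if $\kappa=1$. The unique best function of $(A_i,B_i)$ is the posterior probability of $\kappa=1$:
$$p=\tfrac57\ \text{ if }B_i=1,\qquad p=\tfrac13\ \text{ if }B_i=0.\tag{7}$$
Rules (6) and (7) each take $2^i\le q$ reads. Hence the optimum is attained in $\mathcal D_q$, as claimed.

*Step 4: its value.* Suppose that $q\ge1$. The minimizer enters level $i$ with a uniform relative action $b_0$. Let $b_1,b_2$ be its next two relative actions.

By (6), $b_1=1$ has probability $1/3$ given $b_0=0$, and $2/3$ given $b_0=1$. In both cases $b_1$ is independent of $\xi'$. Thus
$$\mathbb P(b_0\xi'\oplus b_1=1)=\tfrac12\cdot\tfrac13+\tfrac12\big(\tfrac23\cdot\tfrac34+\tfrac13\cdot\tfrac14\big)=\tfrac{11}{24}.$$
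After $\xi''$ is added, $B_i=1$ has probability $\frac14+\frac12\cdot\frac{11}{24}=\frac{23}{48}$. By (7),
$$\mathbb P(b_2=1)=\tfrac{23}{48}\cdot\tfrac57+\tfrac{25}{48}\cdot\tfrac13=\tfrac12+\tfrac1{63}.$$

All lower levels and the end stage repeat $b_2$. Since $b_2$ is independent of $z$, the action $b_2\oplus z$ is uniform. For both $k$,
$$J_{r_k}(\widehat\pi)=\frac W3\Big(\frac12+\frac12-\frac1{63}+1\Big)=v_{r_k}-\frac W{189}\le v_{r_k}-\frac H{378}.$$

If $q=0$, the minimizer plays uniformly in the end stage as well. Both values are then $W/2=v_{r_k}-W/6$. This proves property 3. ∎

**Proof of Proposition 3.7.** Replacing $r$ by $-r$ if necessary, assume that $v_r\ge J_r(\widehat\pi)$. Put
$$D=\frac{v_r-J_r(\widehat\pi)}H-2H\gamma^T.$$
Since $2H^2\gamma^T\le\varepsilon/2$, the bound is immediate if $D\le0$. Assume that $D>0$.

Let $\widehat Q(s,a)\in[-H,H]$ be the return of one $T$-step rollout that starts with $(s,a)$ and then follows $\widehat\pi$. Use the same random seed for all $(s,a)$. By (1) and averaging, some fixed seed satisfies
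$$\mathbb E_d[\widehat Q(s,a)-\widehat Q(s,\widehat\pi)]\ge D.$$
For $\tau>0$, the policy $\pi'(a|s)\propto\widehat\pi(a|s)e^{\tau\widehat Q(s,a)}$ lies in $\mathcal D_{q'}$. Hoeffding's lemma gives
$$\ell(\widehat\pi)-\ell(\pi')=\mathbb E_d\Big[\tau\widehat Q(s,a)-\log\mathbb E_{a'\sim\widehat\pi(\cdot|s)}e^{\tau\widehat Q(s,a')}\Big]\ge\tau D-\frac{\tau^2H^2}2.$$
Taking $\tau=D/H^2$ yields $\Lambda(q)-\Lambda(q')\ge D^2/(2H^2)$. Rearranging proves the bound.

Now let $q_0=0$ and $q_{l+1}=q_l'$, so that $q_l+2L=2L(1+|\mathcal A|T)^l$. The values $\Lambda(q_l)$ are nonincreasing and lie in $[0,\log|\mathcal A|]$. At most $8H^4\log|\mathcal A|/\varepsilon^2$ of their successive differences can exceed $\varepsilon^2/(8H^4)$. The first index with a difference no larger than this proves the last claim. ∎

### A.4 Proofs for Section 3.3

**Proof of Theorem 3.8.** The number of episodes is $\sum_{t<T}N_t\le N+T$. Index them by $i$. For an episode at stage $t$, let $\mu_i$ be the distribution before the update, and put
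$$c_i=\gamma^t/N_t,\qquad g_i(U)=U^{u_t}(s_t)-U^k(s_t)\in[-2H,2H].$$
We have $c_i\le H/N$ and $\sum_ic_i\le H$. Hence $\sum_ic_i^2\le H^2/N$.

*Step 1: the empirical switching loss.* The greedy choice ensures that $\sum_U\mu_i(U)g_i(U)\le0$. Hoeffding's lemma then gives
$$\log\sum_U\mu_i(U)e^{\eta c_ig_i(U)}\le2\eta^2c_i^2H^2.$$
Summed over $i$, the left side telescopes to $\log\big(|\mathcal V|^{-1}\sum_Ue^{\eta\sum_ic_ig_i(U)}\big)$. So for every $U\in\mathcal V$,
$$\sum_ic_ig_i(U)\le\frac\iota\eta+\frac{2\eta H^4}N=2H^2\sqrt{2\iota/N}.$$

*Step 2: concentration.* Let $\mathbb E_i$ denote expectation given the episodes before $i$. The variable $c_ig_i(U)$ lies in an interval of length $4Hc_i$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$, for every $U\in\mathcal V$,
$$\sum_ic_i\,\mathbb E_ig_i(U)\le4H^2\sqrt{2\iota/N}.\tag{8}$$

*Step 3: the value.* The routers $w_0,\dots,w_{t-1}$ are fixed before stage $t$ begins. Each episode of that stage therefore draws $(s_t,u_t)$ from its law under the final policy.

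Given $r$, choose $U$ attaining $\zeta_r$. Replacing $U$ by $V_r$ in $\mathbb E_ig_i(U)$, with the greedy choice unchanged, alters it by at most $2\zeta_r$. Since $w_t$ is the average of the rules recorded at stage $t$,
$$\gamma^t\,\mathbb E_{\widehat\pi}\big[V_r^{u_t}(s_t)-V_r^{k_t}(s_t)\big]\le\sum_{i\text{ at stage }t}c_i\,\mathbb E_ig_i(U)+2\gamma^t\zeta_r.$$
The stages $t\ge T$ contribute at most $2H^2\gamma^T\le2H^2/N$ in total. Lemma 3.1 and (8) now give
$$v_r-J_r(\widehat\pi)\le2H\zeta_r+4H^2\sqrt{2\iota/N}+\frac{2H^2}N\le2H\zeta_r+8H^2\sqrt{\iota/N}.$$

For the second assertion, let $\mathcal V$ contain one Monte Carlo critic for each of the $m$ rewards, with fresh rollouts at every evaluation. By (4), polynomially many rollouts of polynomial length ensure that $\zeta_{r_j}\le\varepsilon/(4H)$ for all $j$. Take $N=\lceil256H^4\iota/\varepsilon^2\rceil$. Every recorded rule is a weight vector on these same $m$ critics, whose rollouts follow only the teacher. Training and execution therefore take polynomially many operations and calls. ∎

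**Proof of Corollary 3.9.** The target of the pooled specialists is $v_r=\sum_k\lambda_kJ_r(\widehat\pi_k;\rho_k)$. Applying (2) from the initial distribution $\rho_k$ gives
$$J_r(\widehat\pi_k;\rho_k)\ge J_r(\pi_k^*;\rho_k)-2H^2\varepsilon_k.$$
Substitute this into Theorem 3.8. ∎
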